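# Pulse Area for the Control of Symmetric Spin Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least pulse area, or total rotation angle, needed to control $n$ spin $\frac12$ particles with identical Ising couplings and a common transverse field. Hard pulses are allowed, and the time and the number of pulses are unrestricted. The evolution has one block for each value of the total spin. We prove that the worst case area for prescribed special unitary matrices on the $r$ largest blocks, with the identity on the others, lies between $cr/\log(2r)$ and $Cr$. The constants depend neither on $n$ nor on $r$. In particular, all of $SU(n+1)$ is realized exactly on the symmetric subspace with bounded area, while some reachable evolutions of the whole network need area at least $cn/\log n$.

## 1 Introduction

A controllability theorem identifies the evolutions which a quantum system can perform, but it does not say how much control they take. When time is free, a natural measure is the $L^1$ norm of the field, called the *pulse area*. Unlike the $L^2$ norm, it cannot be made small by driving slowly [5].

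We consider $n\ge2$ spins with the Hamiltonian
$$H(t)=H_{zz}+u_x(t)H_x+u_y(t)H_y,\qquad H_{zz}=\sum_{k<l}\sigma_z^{(k)}\sigma_z^{(l)},\qquad H_{x,y}=\sum_k\sigma_{x,y}^{(k)}. \tag{1}$$
Albertini and D'Alessandro [1] studied the controllability of this system. For $n=2,3$ they gave control laws, made of hard pulses and free evolutions, for any unitary on the symmetric subspace. This subspace is spanned by the Dicke states $|\phi_0\rangle,\dots,|\phi_n\rangle$ and contains the GHZ and W states. Their laws disregard the other invariant blocks.

Kazi, Larocca and Cerezo [11] showed that for $n\geq4$ the dynamical Lie algebra is smaller than stated in [1]. The correction concerns only the relative phases of the blocks. Each block can still be given an arbitrary special unitary evolution, independently of the others.

For general $n$, the number of operations has been estimated in [9] and explored numerically in [3], and an explicit compilation by selective pulses is given in [14]. Estimates of the $L^1$ norm for resonant transitions are proved in [4, 7]. Unitaries are commonly synthesized one transition at a time [18], which for (1) takes an average area of at least $n/3$ on the symmetric subspace alone (Remark 2.1). A dimension independent bound for a different cost, the time, is given in [8] for the parity preserving unitaries of a single-input ladder system. We know of no earlier sublinear upper bound on the area for the symmetric subspace of (1), and of no growing lower bound for the whole network.

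**The results are as follows.**

1. Any $r$ blocks can be given arbitrary special unitary evolutions, with the identity on all the others, at area at most $Cr$ (Theorem 1). The task of [1] therefore has bounded cost for all $n$, even if the other blocks must be left unchanged.

2. For large $r$, nearly all targets on the $r$ largest blocks need area at least $cr/\log r$. This holds even if the phases and the other blocks are disregarded. With a small fixed error allowed, the bound is $cr/\log^2r$ (Theorem 2).

3. Consequently, the worst case area on the $r$ largest blocks stays bounded if and only if $r$ does. For the whole network it lies between $cn/\log n$ and $Cn$ (Theorem 3).

We do not close the logarithmic gap, and we do not estimate the duration or the number of pulses of our controls.

### 1.1 Definitions and elementary properties

The letters $c,C$ denote positive absolute constants which may change from line to line. Logarithms are natural, and matrices carry the operator norm.

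Let $J_{x,y,z}=\frac12\sum_k\sigma^{(k)}_{x,y,z}$, with the standard Pauli matrices. (The sign convention of [1] only reverses $u_y$.) Put $J_\pm=J_x\pm iJ_y$ and $\mathbf J^2=J_x^2+J_y^2+J_z^2$. Then $H_{zz}=2J_z^2-n/2$.

The state space is a sum of copies of the spin representations $V_j$, $j=\frac n2,\frac n2-1,\dots$, and the evolution is the same on all copies of $V_j$. We keep one copy of each, call it a *block*, and use its usual basis $|j,m\rangle$. The symmetric subspace is $V_{n/2}$. We write $X_j$ for the restriction of $X$ to $V_j$ and set
$$G_n=\prod_jSU(V_j).$$

The *edge* $m$ is the pair of levels $m,m+1$, where $-\frac n2\le m\le\frac n2-1$. It occurs in $V_j$ if $-j\le m\le j-1$, with coupling
$$\omega_{j,m}=\sqrt{(j+\tfrac12)^2-(m+\tfrac12)^2}.$$
We have $\omega_{j+1,m}^2-\omega_{j,m}^2=2j+2\ge\omega_{j+1,m}+\omega_{j,m}$, and so
$$\omega_{j+1,m}-\omega_{j,m}\ge1. \tag{2}$$
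For a complex sequence $a=(a_m)$ indexed by the edges, let
$$K(a)=\frac12\sum_j\sum_{m=-j}^{j-1}\omega_{j,m}\Big(a_m|j,m+1\rangle\langle j,m|+\bar a_m|j,m\rangle\langle j,m+1|\Big).$$
In the basis $|j,m+1\rangle,|j,m\rangle$, an entry $a_m=e^{-i\varphi}$ contributes $\frac12\omega_{j,m}(\cos\varphi\,\sigma_x+\sin\varphi\,\sigma_y)$.

A *pulse sequence* is a finite product of free evolutions $e^{-itH_{zz}}$, $t\ge0$, and hard pulses $e^{-i\theta(\cos\varphi J_x+\sin\varphi J_y)}$, $\theta\ge0$. Its *area* is the sum of the angles $\theta$. We denote by $\mathcal A(X)$ the infimum of the areas of the pulse sequences exactly equal to $X$.

Call a sequence of the form $\alpha_m=e^{i(\varphi+\tau m)}$ *elementary*. Conjugation of $K(a)$ by $e^{itH_{zz}}$ multiplies $a_m$ by $e^{2it(2m+1)}$, and $e^{2\pi iH_{zz}}=\mathbf 1$. Hence the pulse sequences of area $A$ are exactly the products
$$X=e^{-iTH_{zz}}Y,\qquad Y=\prod_ke^{-i\theta_kK(\alpha^{(k)})},\qquad\sum_k\theta_k=A, \tag{3}$$
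with $T\in[0,2\pi]$, $\theta_k\ge0$ and $\alpha^{(k)}$ elementary. Notice that $Y\in G_n$.

Let $\|a\|_*$ be the least value of $\sum\theta_k$ over the representations $a=\sum\theta_k\alpha^{(k)}$ with $\theta_k\ge0$ and $\alpha^{(k)}$ elementary.

**Lemma 1.1.**

(a) If $a_m=\int_{\mathbb R}e^{im\tau}d\mu(\tau)$ for a complex measure $\mu$, then $\|a\|_*\le|\mu|(\mathbb R)$.

(b) $\|ab\|_*\le\|a\|_*\|b\|_*$ for the entrywise product, and $\|a\|_*\le\|a\|_2$.

(c) The indicator of a *parity class*, that is, of every second edge, has norm at most $1$.

(d) Let $h_\beta(x)=(\beta+|x|)^{-1/2}$, $\beta>0$. For any real $x_0$, the sequence $h_\beta(m-x_0)$ has norm at most $\beta^{-1/2}$.

*Proof.* The elementary sequences have a compact convex hull, which gives (a). They are closed under products, which gives the first part of (b). For the second part, take $d\mu=\sum_ka_ke^{-ik\tau}d\tau/2\pi$ on $[0,2\pi]$ and use the Cauchy–Schwarz inequality. The indicator in (c) is $\frac12(1\pm e^{i\pi(m+n/2)})$. For (d), write $h_\beta(x)=\int_0^\infty e^{-t|x|}e^{-\beta t}(\pi t)^{-1/2}dt$ and recall that $e^{-t|x|}$ is the Fourier transform of a probability measure. ∎

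The next lemma is a convexification argument of the kind used in [4].

**Lemma 1.2.** We have $\mathcal A(XY)\le\mathcal A(X)+\mathcal A(Y)$ and $\mathcal A(X^{-1})=\mathcal A(X)$. The function $\mathcal A$ is finite and continuous on $G_n$. If $a(s)$ is integrable and $\dot Y=-iK(a(s))Y$, $Y(0)=\mathbf 1$, then
$$\mathcal A(Y(S))\le\int_0^S\|a(s)\|_*\,ds. \tag{4}$$

*Proof.* The first two properties follow by concatenating and inverting pulse sequences.

Fix an edge $m$. The sequences supported on it give the matrices $i\bigoplus_j\omega_{j,m}\sigma_{x,y}$, and iterated brackets give $i\bigoplus_j\omega_{j,m}^{2k+1}\sigma_{x,y}$ for all $k\ge0$. The couplings are positive and distinct, so linear combinations isolate each $j$. The resulting copies of $su(2)$, over all edges, generate the Lie algebra of $G_n$.

The elementary sequences span all sequences over $\mathbb R$ and are closed under a change of sign. By the Chow–Rashevskii theorem, for every $\delta>0$ the products $Y$ in (3) of area less than $\delta$ cover a neighborhood of $\mathbf 1$ in $G_n$. Together with subadditivity and connectedness, this proves continuity and finiteness.

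For constant $a$, (4) follows from the Trotter formula and the continuity of $\mathcal A$. The general case follows by approximating $a$ with step functions. ∎

By (4), applied in the interaction picture, an integrable field in (1) produces an evolution with $\mathcal A\le2\int(u_x^2+u_y^2)^{1/2}dt$. Our lower bounds therefore apply to such fields as well.

## 2 Pulse area

**Theorem 1.** (Upper bound) *For every $n\ge2$, if $X\in G_n$ has at most $r$ blocks different from the identity, then $\mathcal A(X)\le Cr$.*

For $1\le r\le\lfloor n/2\rfloor+1$, let $G_{n,r}\subset G_n$ consist of the elements equal to the identity outside the $r$ largest blocks. A pulse sequence $X$ *realizes* $U\in G_{n,r}$ *within* $\varepsilon$ if
$$\min_\varphi\|e^{i\varphi}X_j-U_j\|\le\varepsilon$$
on each of these $r$ blocks. Nothing is required on the others.

**Theorem 2.** (Lower bound) *There are absolute constants $c>0$ and $r_0$ with the following property. Let $r_0\le r\le\lfloor n/2\rfloor+1$ and $1/r\le\varepsilon\le1/144$. The elements of $G_{n,r}$ which are realized within $\varepsilon$ by a pulse sequence of area at most*
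$$A=\frac{c\,r\log(1/\varepsilon)}{\log^2r} \tag{5}$$
*lie in a set of normalized Haar measure at most $\varepsilon^{rn^2/128}$.*

Let $\mathcal A_{n,r}$ be the maximum of $\mathcal A$ on $G_{n,r}$.

**Theorem 3.** (Worst case) *For all $n\ge2$ and $1\le r\le\lfloor n/2\rfloor+1$,*
$$\max\Big\{\pi,\ \frac{cr}{\log(2r)}\Big\}\le\mathcal A_{n,r}\le Cr.$$
*The largest value of $\mathcal A$ over all reachable evolutions lies between $cn/\log n$ and $Cn$.*

*Proof.* The upper bound is Theorem 1.

For a symmetric state, consider the vector $\frac2n(\langle J_x\rangle,\langle J_y\rangle,\langle J_z\rangle)$, of length at most one, and let $z$ be its third component. Free evolution preserves $z$. A pulse rotates the vector, so $|dz/d\theta|\le\sqrt{1-z^2}$. Thus the transfer from $|\phi_0\rangle$, where $z=1$, to $|\phi_n\rangle$, where $z=-1$, takes area at least $\pi$.

For $r\ge\max\{r_0,144\}$, the other lower bound is Theorem 2 with $\varepsilon=1/r$. For smaller $r$ it follows from the bound $\pi$ after decreasing $c$.

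Finally, by (3) each reachable evolution is an element of $G_n$ followed by a free evolution. The last claim is therefore the case $r=\lfloor n/2\rfloor+1$. ∎

**Remark 2.1.** Theorem 1 cannot be obtained by driving one transition at a time. On $V_{n/2}$ let $f(U)=\operatorname{tr}(J_zUJ_zU^\dagger)$. Then $f(\mathbf 1)=n(n+1)(n+2)/12$, while the Haar average of $f$ is zero. If $a$ has a single nonzero entry, of modulus one, then $[J_z,K(a)]$ has trace norm at most $(n+1)/2$ on $V_{n/2}$. So $f$ changes by at most $n(n+1)/4$ per unit of area. Any synthesis by such pulses has average area at least $(n+2)/3$.

We prove Theorem 2 next, and Theorem 1 in Section 3.

### 2.1 Proof of Theorem 2

We compare the number of distinguishable evolutions of area $A$ with the volume of the group, as is done for local Hamiltonians in [16]. To avoid factors $\log n$ we use an unbiased random rounding, in the spirit of Maurey's empirical method [15] and of randomized product formulas [6].

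Let $\mathcal D$ be the indexed family of operators
$$D=i^\nu\Big(\frac{J_\pm}n\Big)^k\Big(\frac{\mathbf J^2}{n^2}\Big)^le^{i\pi\mu J_z/n},\qquad\nu\in\{0,1\},\quad k,l\ge0,\quad\mu\in\{0,\dots,2n-1\}.$$
The *degree* of $D$ is $p(D)=k+2l$. Each $D$ has norm at most one, and at most $8n(p+1)$ of them have degree $p$. The following lemma is proved in Appendix A.

**Lemma 2.2.** A product $Y$ as in (3), of area at most $\lambda/n$, can be written as $Y=\sum_D\beta_DD$ with real coefficients satisfying $\sum_D2^{p(D)}|\beta_D|\le10e^{6\lambda}$.

We may assume $c\le1$ and $r_0\ge144$. Then $A\le r\le n$.

Each of the $\lceil r/2\rceil$ largest blocks has dimension at least $n/2+1$. Choose $\lceil n/4\rceil$ basis vectors in each of them, and call the resulting set $\Psi$. Thus $|\Psi|\ge rn/8$.

**Step 1: Rounding.** Let $X=e^{-iTH_{zz}}Y$ be as in (3), with area at most $A$. Put
$$q=\lceil nA/\log r\rceil\le nr,\qquad M=10r^6,\qquad h=\frac{\varepsilon^2}{qM}.$$
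Splitting pulses if necessary, write $Y=Y_q\cdots Y_1$, where each factor has area at most $(\log r)/n$. By Lemma 2.2, $Y_t=\sum_D\beta_{t,D}D$ with $\sum_D2^{p(D)}|\beta_{t,D}|\le M$.

Round each $\beta_{t,D}/h$ independently to one of the two neighboring integers $N_{t,D}$, preserving the mean. Then
$$\mathbb E|N_{t,D}|=|\beta_{t,D}|/h,\qquad\operatorname{Var}(hN_{t,D})\le h|\beta_{t,D}|.$$
Almost surely only finitely many $N_{t,D}$ are nonzero. Set $\tilde Y_t=h\sum_DN_{t,D}D$ and $\tilde Y=\tilde Y_q\cdots\tilde Y_1$. For a fixed vector $v$,
$$\mathbb E\|\tilde Y_tv\|^2=\|v\|^2+\sum_D\operatorname{Var}(hN_{t,D})\|Dv\|^2\le(1+hM)\|v\|^2.$$
The factors are independent and $\mathbb E\tilde Y=Y$. For each unit vector $\psi$ this gives
$$\mathbb E\|(\tilde Y-Y)\psi\|^2\le(1+hM)^q-1\le2\varepsilon^2.$$

By Markov's inequality, each of the following holds with probability at least $2/3$:
$$\frac1{|\Psi|}\sum_{\psi\in\Psi}\|(\tilde Y-Y)\psi\|^2\le6\varepsilon^2,$$
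$$\sum_{t,D}2^{p(D)}|N_{t,D}|\le\frac{3qM}h\le qnB,\qquad B:=300r^{15}. \tag{6}$$
Fix an outcome for which both hold. Then $\|(\tilde Y-Y)\psi\|\le4\varepsilon$ for at least half of the $\psi\in\Psi$.

Round $T$ down to a multiple $\tilde T$ of $\varepsilon/n^2$, and put $Z=e^{-i\tilde TH_{zz}}\tilde Y$. Since $\|H_{zz}\|\le n^2$, this adds an error of at most $\varepsilon$. If $X$ realizes $U$ within $\varepsilon$, we obtain
$$\operatorname{dist}(U\psi,\mathbb CZ\psi)\le6\varepsilon\quad\text{for at least half of the }\psi\in\Psi. \tag{7}$$

**Step 2: Counting.** For $s>0$ we have $\sum_{N\in\mathbb Z}e^{-s|N|}\le1+2/s$. Hence the number of integer arrays satisfying (6) is at most
$$e^{qn}\prod_{t,D}\sum_{N\in\mathbb Z}e^{-2^{p(D)}|N|/B}\le\exp\Big(qn+8qn\sum_{p\ge0}(p+1)\log(1+2^{1-p}B)\Big).$$
The sum over $p$ is $O(\log^3r)$, as one sees by splitting it at $p=\log_2B$. There are at most $7n^2r$ values of $\tilde T$. So all the matrices $Z$ belong to a fixed set $\mathcal Z$ with
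$$\log|\mathcal Z|\le C_1\big(n^2A\log^2r+n\log^3r\big), \tag{8}$$
where $C_1$ is absolute and independent of $c$.

**Step 3: Volume.** Fix $Z$, and let $U$ be Haar distributed in $G_{n,r}$. Reveal the vectors $U\psi$, $\psi\in\Psi$, one at a time. Given the earlier ones, $U\psi$ is uniform on the unit sphere of a complex subspace of dimension $d\ge n/4+1$.

Such a vector is within $\delta<1$ of a given complex line with probability at most $\delta^{2(d-1)}\le\delta^{n/2}$. A union bound over subsets of $\Psi$ shows that (7) has probability at most
$$2^{|\Psi|}(6\varepsilon)^{n|\Psi|/4}\le(12\varepsilon)^{n|\Psi|/4}\le\varepsilon^{rn^2/64}.$$
Here we used $n\ge4$ and $12\varepsilon\le\sqrt\varepsilon$.

Choose $c\le1/(256C_1)$, and choose $r_0$ so that $C_1\log^3r\le r^2/256$ for $r\ge r_0$. Then (5) and (8) give $|\mathcal Z|\le\varepsilon^{-rn^2/128}$. A union bound over $\mathcal Z$ completes the proof. ∎

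## 3 Construction of the controls

We first control one block while disregarding the others, as in [1]. We then remove the effect on the other blocks.

### 3.1 Case of one block, with the others disregarded

For $U\in SU(V_j)$, let
$$\mathcal A_j(U)=\inf\{\mathcal A(X):X\in G_n,\ X_j=U\}.$$
This function is subadditive and invariant under inversion. In this subsection, *cost* means $\mathcal A_j$.

**Proposition 3.1.** $\mathcal A_j(U)\le C$ for all $n$, $j$ and $U\in SU(V_j)$.

The proof combines a triangular factorization into two-level rotations [17] with a network of exchanges [12]. There are of order $j^2$ rotations. Their total cost is bounded because they can be chosen small in mean square, and because a whole layer of exchanges costs only $O(1/j)$.

*Proof.* Put $N=2j$ and number the levels by $k=m+j\in\{0,\dots,N\}$. The edge $k$ then has coupling $\omega_k=\sqrt{(k+1)(N-k)}$. For a set $B$ of levels, $\mathbb C^B$ is their span, and $SU(B)$ is its special unitary group, extended by the identity.

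**Step 1: Layers.** A *planar rotation* of angle $\theta$ on two basis vectors is a matrix $\exp(-\frac{i\theta}2(\cos\varphi\,\sigma_x+\sin\varphi\,\sigma_y))$. A *layer* is a product of $SU(2)$ matrices on disjoint edges. By (4) and Lemma 1.1(b), a layer of planar rotations with angles $\theta_k$ costs at most
$$\Big(\sum_k\theta_k^2/\omega_k^2\Big)^{1/2}. \tag{9}$$
We have $\omega_k^2\ge N$, and every element of $SU(2)$ is a product of three planar rotations with angles at most $2\pi$. So any layer costs at most $6\pi$.

Every element of $SU(V_j)$ is a product of at most $N(N+1)/2$ layers, by elimination on adjacent rows. This settles the case $N\le10$.

We also record that a diagonal matrix $\operatorname{diag}(e^{i\gamma_k})$ of determinant one is a product of two diagonal layers. Indeed, place $\operatorname{diag}(e^{i\beta_k},e^{-i\beta_k})$ on the levels $k,k+1$, where $\beta_k=\gamma_0+\dots+\gamma_k$, and separate the even and odd edges.

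From now on $N\ge11$. Let
$$\ell=\lfloor(N+1)/6\rfloor,\qquad B=\{\ell,\dots,N-\ell\},\qquad b=|B|\le N\le8\ell.$$

**Step 2: A cyclic shift of $B$.** Consider
$$g_k=h_\ell(k-\ell+1)\,h_\ell(k-N+\ell).$$
By Lemma 1.1, $\|g\|_*\le1/\ell$. For $\ell-1\le k\le N-\ell$ we have $g_k=1/\omega_k\le1/\ell$.

Multiply $\pi g$ by the indicator of a parity class, and set the entries $k=\ell-1$ and $k=N-\ell$ to zero. The resulting sequence $a$ has $\|a\|_*\le3\pi/\ell$. The matrix $e^{-iK(a)}$ preserves $\mathbb C^B$. Up to phases, it exchanges the two ends of each edge of that class inside $B$, and it fixes the remaining levels of $B$.

Label the levels of $B$, in increasing order, by the residues
$$0,\ 1,\ -1,\ 2,\ -2,\ \dots\pmod b.$$
The edges of one class inside $B$ are exactly the pairs of distinct labels with sum $1$. Those of the other class are the pairs with sum $0$. The two exchanges therefore act on labels as $p\mapsto1-p$ and $p\mapsto-p$. Their product is a matrix $R$ which preserves $\mathbb C^B$ and acts there, up to phases, as $p\mapsto p+1$. It satisfies
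$$\mathcal A_j(R)\le6\pi/\ell. \tag{10}$$

**Step 3: A factorization with small angles.** Order the basis of $\mathbb C^B$ by the labels $0,\dots,b-1$. Let $Y\in SU(B)$ satisfy $\|Y-\mathbf 1\|\le\frac12$.

For the pairs $p<q$ in lexicographic order, multiply on the left by a planar rotation $G_{pq}$, acting on rows $p$ and $q$, which annihilates the entry $(q,p)$. Let $\theta_{pq}\in[0,\pi]$ be its angle. The product $T$ of these rotations satisfies $TY=\Delta$, with $\Delta$ diagonal of determinant one.

Let $x_p$ be the modulus of the entry $(p,p)$ just before column $p$ is treated. We claim that $x_p\ge\frac12$.

At that moment, for each $q\ge p$, row $q$ of the accumulated product of rotations is supported in $\{0,\dots,q\}$. This follows by induction: just before $G_{pq}$ acts, row $p$ is supported in $\{0,\dots,q-1\}$, so afterwards both rows are supported in $\{0,\dots,q\}$.

Let $v$ be row $p$ of the accumulated product, and let $P$ project on the coordinates $0,\dots,p$. Then $vP=v$ is a unit vector. Since the earlier columns have been cleared, only the entry $p$ of $vYP$ can be nonzero. Hence
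$$x_p=\|vYP\|\ge1-\|Y-\mathbf 1\|\ge\tfrac12.$$

Each $G_{pq}$ divides the modulus of the entry $(p,p)$ by $\cos(\theta_{pq}/2)$, and by unitarity the final modulus is $1$. So $\prod_{q>p}\cos(\theta_{pq}/2)=x_p$. From $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ we get $\sum_{q>p}\theta_{pq}^2\le8\log2$. Therefore
$$\sum_{p<q}\theta_{pq}^2\le6b. \tag{11}$$

**Step 4: The group $SU(B)$.** If two pairs share an index, their lexicographic order agrees with the order of their sums. Rotations on disjoint pairs commute. Consequently
$$T=T_{2b-3}\cdots T_1,\qquad T_s=\prod_{p<q,\ p+q=s}G_{pq}.$$
Put $t_s=\lfloor s/2\rfloor$ and $\tilde T_s=R^{-t_s}T_sR^{t_s}$. This matrix is the identity outside $\mathbb C^B$. It consists of planar rotations with the same angles as $T_s$, on pairs whose labels sum to $s-2t_s\in\{0,1\}$ modulo $b$. By Step 2 it is a layer.

Substitute $T_s=R^{t_s}\tilde T_sR^{-t_s}$ in $T$ and combine adjacent powers of $R$. At most $2b$ factors $R^{\pm1}$ remain. By (9), (10), (11) and the Cauchy–Schwarz inequality,
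$$\mathcal A_j(T)\le\frac{12\pi b}\ell+\frac1\ell\sum_s\Big(\sum_{p+q=s}\theta_{pq}^2\Big)^{1/2}\le\frac{12\pi b}\ell+\frac{\sqrt{2b\cdot6b}}\ell\le C.$$
By Step 1, $Y=T^{-1}\Delta$ also has bounded cost.

Every element of $SU(B)$ is $e^{iH}$ for a traceless Hermitian $H$ with $\|H\|\le2\pi$. It is the thirteenth power of $Y=e^{iH/13}$, and $\|Y-\mathbf 1\|<\frac12$. Thus the cost is bounded on $SU(B)$.

**Step 5: The outer levels.** Put $L=2\ell-1$ and $f(x)=\sqrt{\max\{1-x^2,0\}}$. The Fourier transform of $f$ is $O(|\xi|^{-3/2})$, hence integrable. By Lemma 1.1, the sequence
$$a_k=\pi L\,f(k/L)\,h_L(k)\,h_{N-L}(k-L)$$
satisfies $\|a\|_*\le C\sqrt{L/(N-L)}\le C$.

For $0\le k<L$ we have $a_k\omega_k=\pi\sqrt{(k+1)(L-k)}$, and $a_k=0$ for $k\ge L$. So on $V_j$ the matrix $e^{-iK(a)}$ is a rotation by $\pi$ of a spin $L/2$ formed by the first $2\ell$ levels. Up to phases it reverses these levels, and it fixes the others. The reflection $k\mapsto N-1-k$ of the edges gives a reversal of the last $2\ell$ levels with the same bound.

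The two reversals carry $B$ to
$$B'=E\cup\{2\ell,\dots,N-2\ell\},$$
where $E$ is the complement of $B$. By conjugation, the cost is bounded on $SU(B')$ too. Notice that $|B\cap B'|\ge2\ell=|E|$.

Now let $U\in SU(V_j)$. The projection of $U\mathbb C^E$ on $\mathbb C^B$ has dimension at most $|E|$. Some $U_1\in SU(B)$ therefore maps it into $\mathbb C^{B\cap B'}$, and then $U_1U\mathbb C^E\subset\mathbb C^{B'}$. Since $E$ is a proper subset of $B'$, there is $U_2\in SU(B')$ such that $U_2U_1U$ is the identity on $\mathbb C^E$. This product lies in $SU(B)$. Hence
$$U\in SU(B)\,SU(B')\,SU(B),$$
and its cost is bounded. ∎

### 3.2 Case of one block, with the others unchanged

The copies of an edge in the different blocks are two-level systems with a common control and different couplings. Separating them is a problem of ensemble control [13]. We need an exact solution whose size does not depend on the number of blocks.

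Let $\varphi\in C^1[0,S]$ be real and vanish at both endpoints. Solve
$$\dot W=-\frac{i\omega}2(\cos\varphi\,\sigma_x+\sin\varphi\,\sigma_y)W,\qquad W(0)=\mathbf 1,$$
and set $\Phi_\varphi(\omega)=e^{i\omega S\sigma_x/2}W(S)$. Let $Q=e^{-i\pi\sigma_z/4}$. The following lemma is proved in Appendix B.

**Lemma 3.2.** There are absolute constants $S,\rho,C>0$ with the following property. Let $1\le\omega_1<\dots<\omega_d$ have gaps at least $1$, and let $g_1,\dots,g_d\in SU(2)$ satisfy $\sum_k\|g_k-\mathbf 1\|^2\le\rho^2$. Then there are functions $\varphi,\tilde\varphi$ as above, with $L^2$ norms at most $C/\omega_1$, such that
$$Q\,\Phi_{\tilde\varphi}(\omega_k)\,Q^{-1}\,\Phi_\varphi(\omega_k)=g_k,\qquad k=1,\dots,d.$$

The factor $1/\omega_1$ lets us treat many edges at once. For $j\ge\frac12$, let
$$\mathcal M=\{j-1-2k:\ k\in\mathbb Z,\ 0\le k<j/4\}.$$
These are $\lceil j/4\rceil$ disjoint edges of $V_j$, all in the same parity class.

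**Proposition 3.3.** Suppose $D\in G_n$ acts on $V_j$ as a layer supported on $\mathcal M$, and as the identity on every other block. Then $\mathcal A(D)\le C$.

*Proof.* Taking a root of order $\lceil\pi/\rho\rceil$, we may assume that each $SU(2)$ matrix in the layer is within $\rho$ of the identity.

An edge $m\in\mathcal M$ satisfies $m\ge-\frac12$ and $m+1>j/2$. It occurs in the blocks $j'=m+1,m+2,\dots,n/2$. Its smallest coupling is
$$\sqrt{2m+2}\ge\max\{1,\sqrt j\}.$$
By (2) we can apply Lemma 3.2 to its couplings, with the prescribed target for $j'=j$ and the identity otherwise. We obtain functions $\varphi_m,\tilde\varphi_m$ with
$$\sum_{m\in\mathcal M}\big(\|\varphi_m\|_{L^2}^2+\|\tilde\varphi_m\|_{L^2}^2\big)\le C|\mathcal M|/j\le C.$$
Set them equal to zero for $m\notin\mathcal M$.

Let $\eta$ be the indicator of the parity class containing $\mathcal M$. Apply the control $a_m(s)=\eta_me^{-i\varphi_m(s)}$ for $0\le s\le S$, followed by $e^{iSK(\eta)}$. In each block $j'$, this produces $\Phi_{\varphi_m}(\omega_{j',m})$ on each edge $m$ of the class. For $m\notin\mathcal M$ this matrix is the identity. By Lemma 1.1,
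$$\|a(s)\|_*\le\|\eta\|_*+\|a(s)-\eta\|_2\le1+\Big(\sum_m\varphi_m(s)^2\Big)^{1/2}.$$
By (4), the area is at most $2S+\sqrt S\,(\sum_m\|\varphi_m\|_{L^2}^2)^{1/2}\le C$.

Repeat the construction with $\tilde\varphi_m$ in place of $\varphi_m$ and $-i\eta$ in place of $\eta$. The factor $-i$ conjugates each two-level evolution by $Q$. By Lemma 3.2, the total evolution is $D$. ∎

### 3.3 Proof of Theorem 1

By subadditivity, it is enough to treat an element $X$ with a single nontrivial block $X_j$. Then $j\ge\frac12$.

Diagonalize $X_j$ and write the diagonal matrix as a product of two diagonal layers, as in Step 1 of Proposition 3.1. Each layer has at most $j+\frac12\le8|\mathcal M|$ edges. Split it into at most eight layers with at most $|\mathcal M|$ edges each. Every piece has the same spectrum as a diagonal layer supported on $\mathcal M$. Thus $X_j$ is a product of at most sixteen matrices $UD_jU^{-1}$, with $U\in SU(V_j)$ and $D$ as in Proposition 3.3.

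By Proposition 3.1, there is $\hat U\in G_n$ with $\hat U_j=U$ and $\mathcal A(\hat U)\le C$. The element $\hat UD\hat U^{-1}$ has bounded area and equals $UD_jU^{-1}$ on $V_j$. On every other block it is the identity, because $D$ is. The product of these elements is $X$. ∎

## Appendix A: Proof of Lemma 2.2

Write $x=m+n/2\in\{0,\dots,n\}$. For a function $f$ of $m$, let $|f|_\circ$ be the least value of $\sum_\mu|\gamma_\mu|$ over the representations
$$f(m)=\sum_{\mu=0}^{2n-1}\gamma_\mu e^{i\pi\mu m/n}.$$
Up to constant phases, these exponentials are the characters of $\mathbb Z_{2n}$ in the variable $x$. So the norm is submultiplicative.

The function $t=1-x/n=\frac12-m/n$ is the restriction of the normalized autocorrelation of an interval of $n$ points in $\mathbb Z_{2n}$. The Fourier coefficients of this autocorrelation are nonnegative and sum to one. Hence $|t|_\circ\le1$, and
$$|(m+s)/n|_\circ\le\tfrac52\qquad\text{for }|s|\le n. \tag{12}$$
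Any real $\tau$ is congruent modulo $2\pi$ to $\pi\mu/n+\delta$, with $|\delta|\le\pi/(2n)$. Since $e^{i\delta x}=e^{in\delta}e^{-in\delta t}$, we obtain
$$|e^{i\tau m}|_\circ\le e^{\pi/2}<5. \tag{13}$$

For an elementary $\alpha$,
$$K(\alpha)=\tfrac12\big(e^{i\varphi}J_+e^{i\tau J_z}+e^{-i\varphi}e^{-i\tau J_z}J_-\big).$$
Exponentials of $J_z$ commute with $J_\pm$ up to a phase. A product of $p$ such matrices is therefore an average of terms $e^{i\varphi'}w\,e^{i\tau'J_z}$, where $w$ is a word of length $p$ in $J_+$ and $J_-$.

Remove adjacent opposite letters from $w$ by means of $J_\mp J_\pm=\mathbf J^2-J_z(J_z\pm1)$, and move the resulting factors to the right. This gives
$$w=J_\pm^k\prod_{u=1}^l\big(\mathbf J^2-(J_z+s_u)(J_z+s_u+1)\big),\qquad k+2l=p.$$
Here $s_u$ and $s_u+1$ are the net shifts of $m$ produced by certain right segments of $w$. If either exceeds $n$ in modulus, then $w=0$.

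Otherwise, by (12), each factor in the product, divided by $n^2$, expands with coefficients of total modulus at most $1+25/4<9$. Together with (13), this shows that $n^{-p}w\,e^{i\tau'J_z}$ is a combination of elements of $\mathcal D$ of degree at most $p$, with complex coefficients of total modulus at most $5\cdot3^p$. Separating real and imaginary parts at most doubles this number.

Finally, expand all the exponentials in $Y$. The products of $p$ matrices $K(\alpha)$ have coefficients of total modulus at most $(\lambda/n)^p/p!$. Hence
$$\sum_D2^{p(D)}|\beta_D|\le10\sum_{p\ge0}\frac{(6\lambda)^p}{p!}=10e^{6\lambda}.\qquad∎$$

## Appendix B: Proof of Lemma 3.2

We solve a moment problem for the linearized system and then correct the nonlinear terms, a method used for Schrödinger equations in [2].

Write $\hat f(\omega)=\int_0^Sf(s)e^{i\omega s}ds$. We use Ingham's upper inequality [10] and its dual. For a finite set $\Omega\subset\mathbb R$ with gaps at least $1$, they state that
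$$\int_0^S\Big|\sum_{\nu\in\Omega}\beta_\nu e^{-i\nu s}\Big|^2ds\le C_S\sum_\nu|\beta_\nu|^2,\qquad\sum_{\nu\in\Omega}|\hat f(\nu)|^2\le C_S\|f\|_{L^2}^2, \tag{14}$$
where $C_S$ depends only on $S$. We take $\Omega=\{\pm\omega_1,\dots,\pm\omega_d\}$.

**The moment problem.** Fix a smooth real function $\chi_0$, compactly supported in $(0,1)$, with integral one. Put $\chi(s)=S^{-1}\chi_0(s/S)$, so that $|\hat\chi(x)|\le C(S|x|)^{-3}$. Consider
$$\varphi(s)=i\chi(s)\sum_{\nu\in\Omega}\frac{\beta_\nu}\nu e^{-i\nu s},\qquad\kappa=\dot\varphi.$$
Integration by parts gives
$$\hat\kappa(\omega)=\sum_{\nu\in\Omega}\frac\omega\nu\,\hat\chi(\omega-\nu)\,\beta_\nu,\qquad\omega\in\Omega.$$
The matrix of this system has diagonal entries $1$. For $\omega\ne\nu$ we have $|\omega/\nu|\le2|\omega-\nu|$, so the other entries are at most $CS^{-3}|\omega-\nu|^{-2}$ in modulus. Fix $S$ so large that their row and column sums are at most $\frac12$. By Schur's test, the matrix has an inverse of norm at most $2$.

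Given $z\in\mathbb C^d$, solve $\hat\kappa(\omega_k)=z_k$ and $\hat\kappa(-\omega_k)=\bar z_k$. Replacing $\varphi$ by its real part preserves these equations. By (14), we obtain a real function $\varphi_z$, depending real-linearly on $z$ and vanishing at the endpoints, with
$$\|\varphi_z\|_{L^2}\le C\|z\|_2/\omega_1,\qquad\|\dot\varphi_z\|_{L^2}\le C\|z\|_2. \tag{15}$$

**The nonlinear terms.** Take $\varphi=\varphi_z$ and $\kappa=\dot\varphi_z$. The matrix $\Phi(s)=e^{i\omega s\sigma_x/2}e^{i\varphi(s)\sigma_z/2}W(s)$ satisfies
$$\dot\Phi=\tfrac i2\kappa(s)\,e^{i\omega s\sigma_x}\sigma_z\,\Phi,\qquad\Phi(0)=\mathbf 1,\qquad\Phi(S)=\Phi_\varphi(\omega).$$
The term of order $p$ in its Dyson series is
$$\Big(\frac i2\Big)^p\int_{S>s_1>\dots>s_p>0}\kappa(s_1)\cdots\kappa(s_p)\,e^{i\omega(s_1-s_2+s_3-\cdots)\sigma_x}\,ds\;\sigma_z^p.$$
The alternating sum lies in $[0,S]$. So the integral equals $\int_0^Sf_p(\xi)e^{i\omega\xi\sigma_x}d\xi$ for a real function $f_p$, and its norm is $|\hat f_p(\omega)|$.

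The function $|f_p|$ is bounded by a convolution of $p$ copies of $|\kappa|$, alternately reflected. Young's inequality gives
$$\|f_p\|_{L^2}\le\|\kappa\|_{L^1}^{p-1}\|\kappa\|_{L^2}\le S^{(p-1)/2}\|\kappa\|_{L^2}^p.$$
Apply (14) and (15), and sum over $p\ge2$. For $\|z\|_2$ below an absolute constant, we find
$$\Phi_{\varphi_z}(\omega_k)=\mathbf 1+\tfrac i2(\operatorname{Re}z_k\,\sigma_z+\operatorname{Im}z_k\,\sigma_y)+E_k,\qquad\Big(\sum_k\|E_k\|^2\Big)^{1/2}\le C\|z\|_2^2. \tag{16}$$

**Exact solution.** For $v\in(\mathbb R^3)^d$, set $z_k=2(v_k^z+iv_k^y)$ and $\tilde z_k=-2iv_k^x$. Write
$$Q\,\Phi_{\varphi_{\tilde z}}(\omega_k)\,Q^{-1}\,\Phi_{\varphi_z}(\omega_k)=F_k^0(v)\mathbf 1+iF_k(v)\cdot\sigma,$$
with $F_k^0\in\mathbb R$ and $F_k\in\mathbb R^3$. The map $F=(F_k)$ is continuous. Since $Q\sigma_yQ^{-1}=-\sigma_x$, formula (16) gives
$$\|F(v)-v\|_2\le C_2\|v\|_2^2,\qquad F_k^0(v)>0,$$
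whenever $\|v\|_2\le\rho_0$. Here $C_2$ and $\rho_0$ are absolute constants.

Choose $\rho=\min\{\frac12,\frac{\rho_0}2,\frac1{4C_2}\}$. The targets have the form $g_k=y_k^0\mathbf 1+iy_k\cdot\sigma$, with $y_k^0>0$ and $\|y\|_2\le\rho$. The map $v\mapsto y+v-F(v)$ sends the closed ball of radius $2\rho$ into itself. By Brouwer's theorem it has a fixed point, and there $F(v)=y$.

An element of $SU(2)$ with positive scalar part is determined by its vector part. So $\varphi_z$ and $\varphi_{\tilde z}$ produce exactly the targets $g_k$. Their norms satisfy the required bound by (15). ∎
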